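\documentclass[twocolumn,amsmath,amssymb,pre]{revtex4}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tL}{\tilde{L}}
\newcommand{\trace}{\mathrm{tr}\,}

\begin{document}

\title{Relative entropy and decay times for Markov dynamics: \\
Approximating any monotone curve without time-scale separation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Near a nonequilibrium steady state, the relative entropy of a Markov jump process need not be convex in time. Polettini and Esposito suggested that concave transients require widely separated decay times and are brief. We show that, when the number of states is unrestricted, the decay times do not constrain the shape of the relaxation at any finite accuracy. Every finite irreducible master equation is reproduced, to any accuracy and uniformly in time, by a larger one with an auxiliary variable started in its steady state. The larger generator has a real and simple spectrum, and all its decay times lie in a prescribed open interval. This interval may be arbitrarily narrow, and far below or far above the original decay times. On any bounded time interval, the normalized relative entropy of such generators approximates any continuous nonincreasing curve in $[0,1]$ that starts at $1$, with initial conditions arbitrarily close to the steady state. More generally, a conjugation-invariant compact subset of the open left half-plane can be approximately prescribed as the nonzero spectrum in these statements if and only if it meets the real axis. The interval cannot in general be shrunk to a point, and we bound from below the number of states needed to relax much faster than every mode.
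\end{abstract}

\maketitle

\section{Introduction}

The approach of a stochastic system to its steady state is usually described in two ways. Thermodynamics follows a monotone quantity, the relative entropy, whose rate of decrease is the nonadiabatic entropy production rate \cite{schnak,evdb}. Kinetics lists the decay times of the modes of the generator. Under detailed balance, and close to the steady state, the two descriptions are tightly linked, since the relative entropy is a positive combination of exponentials, one for each mode. We ask how much of this link is left when detailed balance is broken.

We consider master equations $\dot p = Wp$ on a finite set $X$ of $n\geq 2$ states, where $w_{ij}$ is the rate of jumps from $j$ to $i$. All generators in this paper are finite and irreducible. We write $\pi$ for the steady state and
\be
H(t)=\sum_i p_i(t)\ln\frac{p_i(t)}{\pi_i}
\ee
for the relative entropy. The $n-1$ nonzero eigenvalues $\lambda$ of $W$ form its \emph{nonzero spectrum}, and the numbers $-1/\mathrm{Re}\,\lambda$ are its \emph{decay times}. The largest escape rate is $r(W)=\max_i|w_{ii}|$. By the \emph{linear regime} we mean the limit $\alpha\to0$ of initial conditions $\pi+\alpha q$.

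Convexity of $H$ would mean that the nonadiabatic entropy production rate never increases. Far from the steady state this can fail even under detailed balance \cite{cdp}. Polettini and Esposito \cite{pe} showed that without detailed balance it can fail in the linear regime, and they related this to the monotonicity of the dynamical activity \cite{mnw}. Their three-state example has decay times $1/3$ and $1/402$. From an expansion in the eigenvalue spacings, and from numerical work on three-state systems, they conjectured that such a separation of time scales is necessary. They also argued that concavity lasts about as long as the shortest decay time and needs finely tuned initial conditions. They left open whether this picture extends to general systems, in which case convexity would hold for all practical purposes.

\subsection{Results and plan of the paper}

We show that for general systems the picture fails to the largest extent that the monotonicity of $H$ allows. Given $0<\tau_1<\tau_2$, call a generator \emph{confined} to $(\tau_1,\tau_2)$ if all its transition rates are positive, its eigenvalues are real and simple, and all its decay times lie in $(\tau_1,\tau_2)$. Our first result is that confined generators imitate all others.

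\begin{theorem}\label{thm:imitate}
Let $W$ be a generator on $X$, and let $0<\tau_1<\tau_2$ and $\eps>0$. There are a finite set $Y$ and a generator $\tilde W$ on $X\times Y$, confined to $(\tau_1,\tau_2)$ and with a product steady state $\pi\otimes\nu$, with the following property. For every initial distribution $p(0)$ on $X$, the solution $\tilde p(t)=e^{t\tilde W}[p(0)\otimes\nu]$ and its relative entropy $\tilde H(t)$ satisfy
\be\label{eq:imitate}
\begin{split}
\|\tilde p(t)-p(t)\otimes\nu\|_{\ell^1}&\leq\eps,\\
|\tilde H(t)-H(t)|&\leq\eps H(0)
\end{split}
\ee
for all $t\geq0$.
\end{theorem}

No relation between $W$ and the interval is assumed. The imitating system may stay far from its steady state for many times its longest decay time. It may also lose almost all of its relative entropy in a small fraction of its \emph{shortest} decay time. The second result identifies the curves that occur.

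\begin{theorem}\label{thm:curve}
Let $h:[0,\infty)\to[0,1]$ be continuous and nonincreasing, with $h(0)=1$. Let $0<\tau_1<\tau_2$, $0<T<\infty$ and $\eps>0$. There are a generator confined to $(\tau_1,\tau_2)$ and a vector $q\neq0$ with zero sum such that, for all sufficiently small $\alpha>0$, the solution started at $\pi+\alpha q$ satisfies
\be\label{eq:curve}
\left|\frac{H(t)}{H(0)}-h(t)\right|<\eps,\qquad 0\leq t\leq T.
\ee
If $h$ is of class $C^2$, the first two derivatives of $H/H(0)-h$ can also be made smaller than $\eps$ in modulus on $[0,T]$. If $h$ tends to zero, Eq.~(\ref{eq:curve}) can be required for all $t\geq0$.
\end{theorem}

The third result says exactly which spectra have this property when oscillating modes are allowed.

\begin{theorem}\label{thm:complex}
Let $K$ be a nonempty compact subset of the open left half-plane, invariant under complex conjugation. In Theorems~\ref{thm:imitate} and \ref{thm:curve}, replace confinement by the requirement that the rates be positive, the eigenvalues simple, and the nonzero spectrum within Hausdorff distance $\eps$ of $K$. If $K$ contains a real number, both statements remain true. Otherwise both are false.
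\end{theorem}

These results have three limitations. The number of states depends on all the data, and we give no upper bound on it; in particular we do not address the three-state conjecture of Ref.~\cite{pe}. We do not control the affinities or the steady entropy production of the generators we build. Finally, errors are measured against $H(0)$, so they say nothing about the exponential rate as $t\to\infty$, which is still set by the spectrum.

Several earlier results point in the same direction. Transients that outlast the slowest mode are well known for nonnormal generators \cite{stewart,te,mori}. Shiraishi recently used a set of rarely occupied states to give a generator a slow oscillating mode at vanishing entropy production \cite{shiraishi}. On the fast side, the closest work is the solution of the Huijsmans--de Pagter problem in Ref.~\cite{hdp}. It gives a stochastic matrix on a countably infinite set with spectrum $\{1\}$ and a zero diagonal entry, so it is already known that a jump rate can be invisible in the spectrum. What we add is that an arbitrary given dynamics can be retained while the \emph{whole} nonzero spectrum of a finite generator is moved to a prescribed place, and made real if desired. The model for Theorem~\ref{thm:curve} is the theorem of Greenbaum, Pt\'ak and Strako\v s that any convergence curve of the GMRES algorithm is compatible with any nonzero eigenvalues \cite{gps}. That small perturbations can collapse a spectrum in large dimension is familiar from operator theory \cite{herrero}. Neither of these two settings has a positivity constraint. Boyle and Handelman \cite{bh} prescribe the nonzero spectrum of a nonnegative matrix by enlarging it, without prescribing its dynamics.

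Section~\ref{example} gives a small example. In Sec.~\ref{lifts} we introduce approximate lifts of a generator. We use them to remove slow modes in Sec.~\ref{slow} and fast modes in Sec.~\ref{fast}, which contains the main construction. Theorems~\ref{thm:imitate} and \ref{thm:curve} are proved in Secs.~\ref{separation} and \ref{curves}. Section~\ref{concave} draws the consequences for the lifetime and the fine-tuning of concave transients, and Sec.~\ref{rigid} gives lower bounds. Theorem~\ref{thm:complex} is proved in Appendix~\ref{complex}, and an approximation lemma in Appendix~\ref{rational}.

\subsection{\label{example}Example}

Take the driven ring
\be
W=\left(\begin{array}{ccc}-1&0&4\\1&-1&0\\0&1&-4\end{array}\right),
\qquad \pi=(4,4,1)/9.
\ee
Its characteristic polynomial is $z(z+3)^2$, so its only decay time is $1/3$. A generator with this spectrum and with detailed balance would have $\dot H/H=-6$ throughout the linear regime. In general the initial value of this ratio in the linear regime is
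\be
\frac{\dot H(0)}{H(0)}=2\,\frac{\sum_i q_i(Wq)_i/\pi_i}{\sum_i q_i^2/\pi_i}.
\ee
For the ring it equals $-3$ when $q=(1,-1,0)$, and $-9$ when $q=(1,1,-2)$. Relaxation can thus start either more slowly or more quickly than the spectrum suggests. The third state is left at rate $4$, but the delayed return of probability through the other two states keeps all eigenvalues at modulus at most $3$. The construction of Sec.~\ref{fast} uses delayed returns of this kind, made so rare that they hardly affect the dynamics.

\section{Theory and results: Real spectrum}

\subsection{\label{lifts}Approximate lifts}

The density $f_i=p_i/\pi_i$ obeys $\dot f=Lf$, where $L_{ij}=w_{ij}\pi_j/\pi_i$. The matrix $L$ has nonnegative off-diagonal entries and zero row sums, and $\pi L=0$. Conversely, every irreducible $L$ with these properties comes from a generator $W$ with steady state $\pi$. The two matrices have the same spectrum and the same diagonal. From now on we construct $L$, and call it a generator too. When we speak of jumps, we read $L_{ij}$ as the rate from $i$ to $j$, which describes the time-reversed process.

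We use the Fisher scalar product $\langle f,g\rangle=\sum_i\pi_if_ig_i$ and write $\|\cdot\|$ for the associated vector and operator norms. Let $\Pi f=\langle1,f\rangle1$ be the projection onto the constants, and let $V=\ker\Pi$. The nonzero spectrum of $L$ is the spectrum of its restriction $M$ to $V$. By Jensen's inequality, a stochastic matrix that preserves $\pi$ is a contraction. Applied to $e^{tL}$ and to $I+L/r(L)$, this gives
\be\label{eq:contract}
\|e^{tL}\|\leq1,\qquad \|L\|\leq 2r(L).
\ee
For $f(0)=1+\alpha g$ with $g\in V$, Taylor expansion gives
\be\label{eq:linear}
H(t)=\tfrac12\alpha^2\|e^{tL}g\|^2+O(\alpha^3).
\ee
For fixed $L$ and $g$ this holds uniformly on bounded time intervals, together with its first two time derivatives.

Given a finite set $Y$ with a positive distribution $\nu$, the map $(Jf)(x,y)=f(x)$ is an isometry for the weights $\pi$ and $\pi\otimes\nu$. We call a generator $\tL$ on $X\times Y$ an \emph{$\eps$-lift} of $L$ if its steady state is of the form $\pi\otimes\nu$ and
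\be
\|\tL J-JL\|\leq\eps.
\ee
The name is borrowed from the lifted chains used to speed up sampling \cite{clp}. By the triangle inequality, an $\eps_2$-lift of an $\eps_1$-lift is an $(\eps_1+\eps_2)$-lift.

\begin{lemma}\label{lem:stable}
For every $L$ and $\eps>0$ there is $\eps'>0$ such that every $\eps'$-lift of $L$ satisfies Eq.~(\ref{eq:imitate}), for all initial distributions and all times.
\end{lemma}

\begin{proof}
The constant $C_L=\int_0^\infty\|e^{sM}\|\,ds$ is finite. From
\[
e^{t\tL}J-Je^{tL}=\int_0^te^{(t-s)\tL}(\tL J-JL)e^{sL}\,ds
\]
and Eq.~(\ref{eq:contract}) we obtain, for $g\in V$ and $t\geq0$,
\be\label{eq:duhamel}
\|e^{t\tL}Jg-Je^{tL}g\|\leq\eps'C_L\|g\|.
\ee
Take $g=f(0)-1$ and let $B=1/\min_i\pi_i$. The densities $f(t)$ and $\tilde f(t)=e^{t\tL}Jf(0)$ take values in $[0,B]$, and $\|g\|^2\leq B$. By the Cauchy--Schwarz inequality, the $\ell^1$ distance in Eq.~(\ref{eq:imitate}) is at most $\eps'C_L\sqrt B$.

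The two relative entropies are the averages of $\phi(Jf(t))$ and $\phi(\tilde f(t))$ under $\pi\otimes\nu$, where $\phi(u)=u\ln u-u+1$. Since $\phi''\geq1/B$ on $(0,B]$, we have $\|g\|^2\leq2BH(0)$. We claim that for each $\kappa>0$ there is $C_\kappa$ such that, for $u,v\in[0,B]$,
\be\label{eq:phi}
|\phi(u)-\phi(v)|\leq\kappa(v-1)^2+C_\kappa(u-v)^2.
\ee
If $u,v\geq1/2$, Taylor's formula bounds the left side by $2|v-1||u-v|+(u-v)^2$, which suffices. Otherwise, fix $s\in(0,1/4)$ such that $\phi$ varies by at most $\kappa/16$ over distances up to $s$. If $|u-v|\leq s$, then $v\leq3/4$ and the first term suffices. If $|u-v|>s$, the second term suffices for large $C_\kappa$. Averaging Eq.~(\ref{eq:phi}), we find
\[
|\tilde H(t)-H(t)|\leq2B\left[\kappa+C_\kappa(\eps'C_L)^2\right]H(0).
\]
Choose first $\kappa$ and then $\eps'$ small.
\end{proof}

Positivity of the rates and simplicity of the spectrum can always be arranged.

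\begin{lemma}\label{lem:generic}
For every $\eps>0$, $L$ has an $\eps$-lift on the same state space with positive rates and simple eigenvalues. Its eigenvalues are obtained from those of $L$ by real shifts of size at most $\eps$, and its escape rates are at most $r(L)+\eps$.
\end{lemma}

\begin{proof}
For $s>0$, the generator $L+s(\Pi-I)$ has positive rates and steady state $\pi$, and it acts on $V$ as $M-s$. Put $M-s$ in real block triangular form, with $1\times1$ blocks for real eigenvalues and $2\times2$ blocks for nonreal pairs. Add small real multiples of the identity to these blocks so that all eigenvalues become distinct, and extend this perturbation by zero on the constants. Take $s$ small, and then the perturbation small enough to keep the rates positive.
\end{proof}

Our other lifts have a common form. Write a function on $X\times Y$ as a family $(f_k)_{k\in Y}$ of functions on $X$, and call $k$ the \emph{level}. Every block $\tL_{kl}$ will commute with $\Pi$. Then $\tL_{kl}1=Q_{kl}1$ and $\pi\tL_{kl}=Q_{kl}\pi$, where $Q$ generates an autonomous process on the levels. If $\nu$ is the steady state of $Q$, then $\pi\otimes\nu$ is invariant for $\tL$. The spectrum of $\tL$ is that of $Q$ together with that of the restriction of $\tL$ to $V^Y$, the space of families with all $f_k\in V$. Irreducibility will hold because $\pi\otimes\nu$ is positive and every state leads to every state of level $0$.

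\subsection{\label{slow}Removing slow modes}

Slow modes disappear if the system is made to forget its initial state after a bounded number of steps. For this we use a variant of the winning streak chain \cite{lp} as a clock.

\begin{lemma}\label{lem:clock}
For all $c\geq r(L)$ and $\eps>0$, $L$ has an $\eps$-lift with escape rates at most $c$ whose only nonzero eigenvalue is $-c$.
\end{lemma}

\begin{proof}
Let $P=I+L/c$, $Y=\{0,\dots,m\}$ and $0<\eta<1$. Set $\tL=c(\tilde P-I)$, where $\tilde P$ is the stochastic matrix
\be\label{eq:clock}
\begin{split}
(\tilde Pf)_k&=\eta\,\Pi f_0+(1-\eta)Pf_{k+1}\quad(k<m),\\
(\tilde Pf)_m&=\eta\,\Pi f_0+(1-\eta)\Pi f_m.
\end{split}
\ee
The level counts the steps since the last reset, up to a maximum of $m$, and $\nu_m=(1-\eta)^m$. After $m$ steps its distribution does not depend on its starting value. Hence the transition matrix of the level has the simple eigenvalue $1$, and all its other eigenvalues vanish. On $V^Y$ the terms containing $\Pi$ vanish, so $\tilde P$ is nilpotent there. This gives the spectrum of $\tL$.

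The function $(\tL J-JL)f$ equals $c\eta(\Pi-P)f$ on the levels $k<m$, and $c(\Pi-P)f$ on level $m$. Since $\|\Pi-P\|\leq1$,
\be\label{eq:clockerror}
\|\tL J-JL\|^2\leq c^2\left[\eta^2+(1-\eta)^m\right].
\ee
Choose $\eta$ small and then $m$ large.
\end{proof}

\subsection{\label{fast}Removing fast modes}

The clock only produces decay times up to $1/r(L)$. To reach longer ones we must move eigenvalues toward the origin without slowing the dynamics. The analytic ingredient is the following version of Runge's pole shifting, proved in Appendix~\ref{rational}.

\begin{lemma}\label{lem:rational}
Let $c$ be real and $0<\delta<\rho$. Let $\chi$ be a real monic polynomial whose zeros lie in $|z+c|<\rho$. On the circle $|z+c|=\rho$, $\chi$ is a uniform limit of quotients $F/D$ of monic polynomials such that $\deg F-\deg D=\deg\chi$ and all zeros of $F$ and $D$ lie in the real interval $(-c-\delta,-c+\delta)$.
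\end{lemma}

We attach to the system a rarely entered delay line whose escape rates are given by the zeros of $D$. Returns from the line nearly resample the state, with a small signed bias. We choose the bias so that the zeros of $F$ replace the old eigenvalues. This is pole placement by feedback \cite{wonham}. Absorbing signed terms in a dominant positive one is a device from the theory of positive realizations \cite{bf}. The point of the proof is that the bias stays small uniformly in the length of the line. The set $Z$ of eigenvalues left in place is only needed in Appendix~\ref{complex}.

\begin{lemma}\label{lem:delay}
Let $L$ have positive rates and simple eigenvalues, and let $0<\gamma<c$. Split the nonzero spectrum into two conjugation-invariant parts $Z$ and $Z'$, and suppose that $Z'$ lies in the disk $|z+c|<c-\gamma$. For all $\eps,\delta>0$, $L$ has an $\eps$-lift whose nonzero spectrum consists of $Z$ and of real numbers within $\delta$ of $-c$ or of $-\gamma$. Its escape rates are at most $\max\{r(L),c\}+2\delta$.
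\end{lemma}

\begin{proof}
Choose $0<\rho<c-\gamma$ such that $Z'$ lies in $|z+c|<\rho$. Decrease $\delta$ so that
\be\label{eq:margin}
\delta<\rho,\qquad \rho+2\delta\leq c-\gamma.
\ee
Next fix $\eta\in(0,\delta)$ so small that $L+\eta(I-\Pi)$ has positive off-diagonal entries and
\be\label{eq:eta}
4\eta^2+\frac{\eta}{\gamma}\left(2\gamma+\|L\|\right)^2\leq\eps^2.
\ee
A last parameter $\kappa>0$ will be chosen after $\eta$.

\emph{The correction to the characteristic polynomial.}
Let $d=n-1$. Factor the characteristic polynomial of $M$ as $\chi=\chi_Z\chi_{Z'}$, according to its zeros. Lemma~\ref{lem:rational}, applied to $\chi_{Z'}$, gives $F$ and $D$ such that
\be
\Delta=\chi-\chi_ZF/D
\ee
satisfies $|\Delta|\leq\kappa$ on the circle $|z+c|=\rho$. Write
\[
D_k(z)=\prod_{j=1}^k(z+c_j),\qquad D=D_m,\qquad|c_j-c|<\delta,
\]
and set $\theta_j=c_j-\gamma$. By Eq.~(\ref{eq:margin}), on the circle we have
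\be\label{eq:theta}
|z+c_j|\leq\rho+\delta\leq\theta_j.
\ee
Since $F$ and $D$ are monic, $\Delta=O(z^{d-1})$ at infinity. Therefore
\be\label{eq:newton}
\Delta(z)=R_0(z)+\sum_{k=1}^m\frac{\beta_k}{D_k(z)},
\ee
with real numbers $\beta_k$ and a real polynomial $R_0$ of degree less than $d$. Inside the circle, $R_0$ is the Cauchy integral of $\Delta$. Its coefficients are thus $O(\kappa)$, with a constant that depends only on $c$, $\rho$ and $d$. The integral of $D_{k-1}/D_j$ around the circle is $2\pi i$ for $j=k$ and zero otherwise. So $\beta_k=(2\pi i)^{-1}\oint\Delta D_{k-1}\,dz$, and Eq.~(\ref{eq:theta}) yields
\be\label{eq:beta}
|\beta_k|\leq\kappa\rho\,\theta_1\cdots\theta_{k-1}.
\ee

\emph{The bias.}
As $M$ has simple eigenvalues, $V$ has a real basis in which $M$ is a companion matrix, with ones above the diagonal and minus the coefficients of $\chi$ in the last row. For a real polynomial $R$ of degree less than $d$, let $E[R]$ be the operator whose matrix in this basis has the coefficients of $R$ in the last row and zeros elsewhere. Extend it by zero on the constants. For any complex numbers $s_k$,
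\be\label{eq:companion}
\det{}_V\Big(z-M-\sum_ks_kE[R_k]\Big)=\chi(z)-\sum_ks_kR_k(z).
\ee
Define $E_0=E[R_0]$ and, for $1\leq k\leq m$,
\be
E_k=\frac{\beta_k}{\xi_k}E[1],\qquad \xi_k=\eta\gamma\,\theta_1\cdots\theta_{k-1}.
\ee
By Eq.~(\ref{eq:beta}), $|\beta_k/\xi_k|\leq\kappa\rho/(\eta\gamma)$, whatever $k$ and $m$ are. We can therefore choose $\kappa$ so small that $\|E_0\|\leq\eta$, that
\[
L_0=L+\eta(I-\Pi)+E_0
\]
has positive off-diagonal entries, and that all the matrices $\Pi+E_k$, $k\geq1$, have positive entries. The latter are then stochastic and preserve $\pi$.

\emph{The lift.}
On the levels $Y=\{0,\dots,m+1\}$ set
\be\label{eq:delay}
\begin{split}
(\tL f)_0&=L_0f_0+\eta(f_1-f_0),\\
(\tL f)_k&=\theta_k(f_{k+1}-f_k)\\
&\quad+\gamma\left[(\Pi+E_k)f_0-f_k\right],\\
(\tL f)_{m+1}&=\gamma(\Pi f_0-f_{m+1}),
\end{split}
\ee
where $1\leq k\leq m$. This is a generator whose blocks commute with $\Pi$. Its escape rates are at most $r(L)+2\eta$ on level $0$, and at most $c+\delta$ elsewhere. The level leaves $0$ at rate $\eta$ and returns at rate $\gamma$ from every other value, so $1-\nu_0=\eta/(\eta+\gamma)$. The function $(\tL J-JL)f$ has norm at most $2\eta\|f\|$ on level $0$, and at most $(2\gamma+\|L\|)\|f\|$ on each other level. By Eq.~(\ref{eq:eta}), $\tL$ is an $\eps$-lift.

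\emph{The spectrum.}
Modulo constant functions, the return to level $0$ acts as $-\gamma I$. The remaining part of the level generator $Q$ is triangular, with diagonal $-\eta,-\theta_1,\dots,-\theta_m,0$. Hence the nonzero eigenvalues of $Q$ are $-\gamma-\eta$ and $-c_1,\dots,-c_m$.

On $V^Y$, Eq.~(\ref{eq:delay}) becomes
\[
\begin{split}
(\tL f)_0&=(M+E_0)f_0+\eta f_1,\\
(\tL f)_k&=-c_kf_k+\theta_kf_{k+1}+\gamma E_kf_0,\\
(\tL f)_{m+1}&=-\gamma f_{m+1}.
\end{split}
\]
The last level contributes a factor $(z+\gamma)^d$ to the characteristic polynomial. Taking the Schur complement of the bidiagonal block of levels $1,\dots,m$, we find that the other factor is
\[
D(z)^d\det{}_V\Big(z-M-E_0-\sum_{k=1}^m\frac{\xi_kE_k}{D_k(z)}\Big).
\]
By Eqs.~(\ref{eq:newton}) and (\ref{eq:companion}), this equals
\be
D^d(\chi-\Delta)=D^{d-1}\chi_ZF.
\ee
Its zeros are $Z$ and real numbers within $\delta$ of $-c$.
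\end{proof}

\subsection{\label{separation}Removing time-scale separation}

Each use of the delay line moves the eigenvalues to the center and to the right end of a disk. A finite number of uses brings them into any interval.

\begin{proposition}\label{prop:core}
Given $L$ and $0<\tau_1<\tau_2$, there is a constant $C$ with the following property. For every $\eps>0$, $L$ has an $\eps$-lift that is confined to $(\tau_1,\tau_2)$ and has escape rates at most $C$.
\end{proposition}

\begin{proof}
Let $a=1/\tau_2$. For $b>a$, let $\mathcal D_b$ be the open disk with diameter $(-b,-a)$. Suppose that the nonzero spectrum of a generator lies in $\mathcal D_b$. Apply Lemma~\ref{lem:generic}, with shifts small enough to keep it there. With $c=(a+b)/2$, the disk $\mathcal D_b$ is $|z+c|<c-a$. The nonzero spectrum is finite, so it lies in $|z+c|<c-\gamma$ for some $\gamma\in(a,c)$. Lemma~\ref{lem:delay}, with $Z$ empty and $\delta$ small, now gives a lift whose nonzero spectrum is real and contained in
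\be
(-b',-a)\subset\mathcal D_{b'},\qquad b'-a=\tfrac23(b-a).
\ee
Call these two steps a round.

Fix $c_*>\max\{r(L),2a\}$. Lemma~\ref{lem:clock} places the nonzero spectrum at $-c_*\in\mathcal D_{2c_*}$. Perform $N\geq1$ rounds, where $(2/3)^N(2c_*-a)<1/\tau_1-a$, and finish with Lemma~\ref{lem:generic}. If the last shifts are small, the result is confined to $(\tau_1,\tau_2)$. Each of the $2N+2$ lifts can be given an error of at most $\eps/(2N+2)$. All centers obey $c\leq2c_*$, and the small increments of the escape rates can be made to sum to less than $1$. So $C=2c_*+1$ works.
\end{proof}

Proposition~\ref{prop:core} and Lemma~\ref{lem:stable} prove Theorem~\ref{thm:imitate}.

\subsection{\label{curves}Arbitrary monotone curves}

We now prove Theorem~\ref{thm:curve}. We first produce the curve with no regard for the spectrum, using a renewal process that stores one bit and erases it at each renewal. We then lift this process.

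Replacing $h$ by $(1-s)h+s$ with $s>0$ small, we may assume $h>0$. Let $\psi$ be a smooth function supported in $(0,s)$, where $s<1$, with $\int\psi^2=1$. Set
\be
\bar h(t)=\int_0^\infty h(x)\,\psi(x-t)^2\,dx.
\ee
As $s\to0$, $\bar h$ tends to $h$ uniformly on $[0,T]$, with two derivatives if $h$ is $C^2$. It is thus enough to fix $\psi$ and approximate the smooth function $\bar h/\bar h(0)$ in $C^2[0,T]$.

For a large integer $m$, let $c=m/(T+1)$. Put $h_j=h(j/c)$ for $0\leq j\leq m$, and $h_{m+1}=0$. Define $L$ on the states $(j,\sigma)$, with $0\leq j\leq m$ and $\sigma=\pm1$, by the jumps
\be
\begin{array}{ll}
(j,\sigma)\to(j-1,\sigma)&\text{at rate }c,\quad j\geq1,\\[2pt]
(0,\sigma)\to(j,\sigma')&\text{at rate }c\,(h_j-h_{j+1})/2,
\end{array}
\ee
where the second line applies to all $j$ and $\sigma'$. The rates are nonnegative because $h$ is nonincreasing, and $L$ is irreducible because $h_m>0$. Since $h_0=1$, the weights $h_j$ give an inflow $ch_{j+1}+c(h_j-h_{j+1})$ into $(j,\sigma)$, which equals the outflow $ch_j$. So $\pi_{(j,\sigma)}$ is proportional to $h_j$.

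Take $g(j,\sigma)=\sigma\psi(j/c)$, which belongs to $V$. Then $(e^{tL}g)(j,\sigma)=\sigma v_j(t)$, where $\dot v_j=c(v_{j-1}-v_j)$ and $v_{-1}=0$. Let $N_t$ be a Poisson variable of mean $ct$, and let $\nabla\psi(x)=c[\psi(x-1/c)-\psi(x)]$. The solution and its time derivatives are
\be
v_j^{(l)}(t)=\mathbb E\left[(\nabla^l\psi)\Big(\frac{j-N_t}{c}\Big)\right],\qquad l=0,1,2.
\ee
As $m\to\infty$, $\nabla^l\psi$ tends uniformly to the Lipschitz function $(-1)^l\psi^{(l)}$. Moreover $\mathbb E|N_t/c-t|\leq\sqrt{T/c}$ for $t\leq T$. Hence $v_j^{(l)}(t)-(-1)^l\psi^{(l)}(j/c-t)$ tends to zero, uniformly in $j$ and in $t\in[0,T]$. By convergence of Riemann sums, $c^{-1}\sum_jh_jv_j(t)^2$ tends to $\bar h(t)$ in $C^2[0,T]$, and so
\be\label{eq:renewal}
\frac{\|e^{tL}g\|^2}{\|g\|^2}\longrightarrow\frac{\bar h(t)}{\bar h(0)}\qquad\text{in }C^2[0,T].
\ee

Fix a large $m$, and let $\tL$ be the $\eps'$-lift given by Proposition~\ref{prop:core}. By Eq.~(\ref{eq:contract}), $\|\tL\|\leq2C$ independently of $\eps'$. We have
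\[
\begin{split}
\tL^le^{t\tL}Jg-JL^le^{tL}g&=\tL^l(e^{t\tL}J-Je^{tL})g\\
&\quad+(\tL^lJ-JL^l)e^{tL}g,
\end{split}
\]
and $\tL^2J-JL^2=\tL(\tL J-JL)+(\tL J-JL)L$. With Eq.~(\ref{eq:duhamel}), the left side is therefore $O(\eps')$ for $l=0,1,2$, uniformly in $t$. It follows that $\|e^{t\tL}Jg\|^2$ tends to $\|e^{tL}g\|^2$ in $C^2[0,T]$ as $\eps'\to0$. Fix a small $\eps'$, and let $q$ be the entrywise product of $\pi\otimes\nu$ and $Jg$. Equations~(\ref{eq:linear}) and (\ref{eq:renewal}) give the assertions on $[0,T]$ for all small $\alpha$.

If $h$ tends to zero, enlarge $T$ so that $h(T)<\eps/2$, and work with accuracy $\eps/2$. By monotonicity, both $h(t)$ and $H(t)/H(0)$ then lie in $[0,\eps)$ for $t\geq T$. This completes the proof of Theorem~\ref{thm:curve}.

\section{Additional topics}

\subsection{\label{concave}Lifetime and fine-tuning of concave transients}

The function $h(t)=\exp[-t^2/(4T^2)]$ has $\ddot h<0$ on $[0,T]$. The $C^2$ part of Theorem~\ref{thm:curve} gives the following.

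\begin{corollary}
For all $0<\tau_1<\tau_2$ and $T>0$, there is a generator confined to $(\tau_1,\tau_2)$ that has solutions, starting arbitrarily close to the steady state, with $\ddot H<0$ on the whole of $[0,T]$.
\end{corollary}

The nonadiabatic entropy production rate can thus increase without interruption for any number of decay times, while the ratio between the longest and the shortest decay time is as close to $1$ as we wish. Nor does the initial condition have to lie in a narrow cone.

\begin{corollary}
Let $0<\tau_1<\tau_2$ and $0<\kappa<1$. There are a generator confined to $(\tau_1,\tau_2)$ and a unit vector $g\in V$ with the following property. For every unit vector $u\in V$ with $|\langle u,g\rangle|\geq\kappa$, the initial density $1+\alpha u$ gives a nonconvex $H$ for all small $\alpha>0$.
\end{corollary}

\begin{proof}
Fix $T>0$ and let $t_1=(1-\kappa^2/8)T$. Apply Theorem~\ref{thm:curve} with $\eps=\kappa^2/8$ to a curve with $h(t_1)=1$ and $h(T)=0$. Let $g$ be the unit vector proportional to $(q_i/\pi_i)$. Define a self-adjoint operator $\Gamma$ on $V$ by
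\[
\langle u,\Gamma u\rangle=\|e^{t_1L}u\|^2-\|e^{TL}u\|^2.
\]
Then $0\leq\Gamma\leq I$ and $\langle g,\Gamma g\rangle\geq1-2\eps$. Hence $\|g-\Gamma g\|^2\leq\langle g,(I-\Gamma)g\rangle\leq\kappa^2/4$. By the Cauchy--Schwarz inequality,
\[
\langle u,\Gamma u\rangle\geq\langle u,\Gamma g\rangle^2\geq\kappa^2/4.
\]
A nonnegative convex function that starts at $1$ can decrease by at most $(T-t_1)/T=\kappa^2/8$ between $t_1$ and $T$. By Eq.~(\ref{eq:linear}), $H/H(0)$ exceeds this bound for small $\alpha$.
\end{proof}

For these generators, the directions along which $H$ stays convex as $\alpha\to0$ lie within an arbitrarily small Fisher angle of a hyperplane. This is a statement about angles and not about volumes, since the dimension depends on $\kappa$.

\subsection{\label{rigid}A single decay time and the number of states}

The interval in Theorem~\ref{thm:imitate} may be arbitrarily narrow, but in general it cannot be a point. This follows from a trace inequality of the kind used for nonnegative matrices \cite{ll}.

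\begin{proposition}\label{prop:trace}
If the nonzero eigenvalues of an $n$-state generator satisfy $|1+\tau\lambda|\leq\delta$ for some $\tau>0$, then
\be\label{eq:trace}
\tau\,r(W)\leq1+\sqrt{1+(n-1)\delta^2}.
\ee
\end{proposition}

\begin{proof}
Computed from the entries, $\trace(I+\tau W)^2$ equals
\[
\sum_i(1+\tau w_{ii})^2+\tau^2\sum_{i\neq j}w_{ij}w_{ji},
\]
which is at least $[\tau\,r(W)-1]^2$. Computed from the eigenvalues, it is at most $1+(n-1)\delta^2$.
\end{proof}

Suppose we ask for Eq.~(\ref{eq:imitate}), with arbitrarily small $\eps$, from generators $\tilde W$ whose only nonzero eigenvalue is exactly $-1/\tau$. By Lemmas~\ref{lem:stable} and \ref{lem:clock}, this is possible if $\tau\,r(W)\leq1$. It is impossible if $\tau\,r(W)>2$. To see this, start from the state with the largest escape rate. Its occupation is $1-r(W)t+O(t^2)$ under $W$, while by Eq.~(\ref{eq:trace}) with $\delta=0$ it is at least $e^{-2t/\tau}$ under $\tilde W$. So an exactly degenerate spectrum does limit the speed of relaxation, and the limit is determined up to a factor of two.

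For $\delta>0$ the limit depends on the number of states. Equation~(\ref{eq:contract}) gives
\be\label{eq:speed}
\|e^{tL}g\|^2\geq e^{-4r(L)t}\|g\|^2.
\ee
Under the hypothesis of Proposition~\ref{prop:trace}, suppose that $H$ falls by a factor $e$ in the linear regime within a time $t_0\leq\tau/12$. Then $x=\tau\,r(W)\geq\tau/(4t_0)\geq3$. Equation~(\ref{eq:trace}) gives $(n-1)\delta^2\geq x(x-2)\geq x^2/3$, that is,
\be\label{eq:states}
n\geq1+\frac{1}{48}\left(\frac{\tau}{\delta\,t_0}\right)^2.
\ee
An unbounded number of states is therefore unavoidable in Theorems~\ref{thm:imitate} and \ref{thm:curve}.

\section{Conclusions and perspectives}

Reference~\cite{pe} raised the possibility that the nonadiabatic entropy production rate decreases for all practical purposes, because violations would be tied to fast modes. We have shown that no such principle can rest on bounds on the decay times alone, uniformly in the size of the system. Take the generators with real spectrum and with decay times in any given open interval. On a bounded time interval, the uniform closure of their normalized relative entropy curves consists of all continuous nonincreasing curves in $[0,1]$ that start at $1$.

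A useful criterion for convexity must therefore involve further data, such as the number of states, the affinities, or the overlaps of the modes that Ref.~\cite{pe} collects in the Fisher matrix. Two quantitative problems remain open. One is the smallest number of states for which Theorem~\ref{thm:imitate} holds at a given accuracy; we have no reason to think that Eq.~(\ref{eq:states}) is sharp. The other is the smallest thermodynamic driving needed to move a spectrum by a given amount while retaining the dynamics.

\appendix

\section{\label{complex}Theory and results: Complex spectrum}

Here we prove Theorem~\ref{thm:complex}.

\subsection{Sets that meet the real axis}

We first insert prescribed eigenvalues into the clock of Sec.~\ref{slow}, by letting it carry a bit.

\begin{lemma}\label{lem:bit}
Let $Z$ be a finite conjugation-invariant subset of the open left half-plane. For all sufficiently large $c$ and every $\eps>0$, $L$ has an $\eps$-lift with escape rates at most $c$ whose nonzero spectrum consists of $Z$ and of points in $|z+c|<c/2$.
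\end{lemma}

\begin{proof}
Take $c\geq r(L)$ so large that the numbers $\mu_\zeta=1+\zeta/c$, $\zeta\in Z$, satisfy $0<|\mu_\zeta|<1$. Choose $\eta\in(0,1)$ with $c\eta<\eps/2$ and $|\mu_\zeta|<1-\eta$ for all $\zeta$. The real polynomial $U(w)=\prod_\zeta(1-\mu_\zeta w)$ has no zeros in the disk $|w|\leq1/(1-\eta)$. Let $S$ be a Taylor polynomial of $-\ln U$, with $S(0)=0$, and put
\[
A(w)=U(w)\Big(1+\frac{S(w)}N\Big)^N=1+\sum_{l\geq1}A_lw^l.
\]
Take first the degree of $S$ and then $N$ large. Then $|A-1|\leq\eta/2$ on that disk, and $1+S/N$ has no zeros in $|w|\leq2$. By Cauchy's estimate, the real numbers
\[
e_k=-\frac{A_{k+1}}{\eta(1-\eta)^k}
\]
satisfy $|e_k|\leq1/2$. Choose $m\geq\deg A$ so large that the right side of Eq.~(\ref{eq:clockerror}) is at most $\eps^2$.

Add a sign $\sigma=\pm1$ to the level in Eq.~(\ref{eq:clock}). A step from $k$ to $k+1$ keeps the sign. A reset from $k<m$ keeps it with probability $(1+e_k)/2$ and reverses it otherwise. Every step from $k=m$ draws a fresh uniform sign. The steady sign is uniform, and Eq.~(\ref{eq:clockerror}) is unchanged. The matrix $\tilde P$ is still nilpotent on $V^Y$, and it acts as before on functions of $k$ alone.

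It remains to consider functions of the form $\sigma v_k$. On these $\tilde P$ acts by
\[
(\tilde Pv)_k=(1-\eta)v_{k+1}+\eta e_kv_0\quad(k<m),
\]
and $(\tilde Pv)_m=0$. On this subspace
\[
\det(I-w\tilde P)=1-\sum_{k<m}\eta e_k(1-\eta)^kw^{k+1}=A(w).
\]
The eigenvalues of $\tilde P$ there are thus the $\mu_\zeta$ and numbers of modulus less than $1/2$. The lemma follows with $\tL=c(\tilde P-I)$.
\end{proof}

Now suppose that $K$ contains the real number $-a$. Choose a finite conjugation-invariant set $Z\subset K$ such that every point of $K$ is within $\eps/2$ of $Z$. Repeat the proof of Proposition~\ref{prop:core}, with target interval $(-a-\eps,-a)$ for the eigenvalues, starting from Lemma~\ref{lem:bit} with a large $c=c_*>2a$. The eigenvalues other than $Z$ then lie in $|z+c_*|<c_*/2$, which is contained in $\mathcal D_{2c_*}$. In each round, let Lemma~\ref{lem:delay} leave in place the eigenvalues that descend from $Z$. These are moved only by Lemma~\ref{lem:generic}, and their total displacement can be kept below $\eps/2$.

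We obtain lifts with arbitrarily small error, uniformly bounded escape rates, positive rates and simple eigenvalues. Their nonzero spectrum is within Hausdorff distance $\eps$ of $K$. The proofs of Theorems~\ref{thm:imitate} and \ref{thm:curve} now apply without change.

\subsection{Sets that avoid the real axis}

Suppose that $K$ contains no real number. Choose $\eps_0>0$ such that the closed $\eps_0$-neighborhood $K'$ of $K$ has distance at least $\eps_0$ from the real axis. We claim that the generators with nonzero spectrum in $K'$ have a bounded number of states. The argument is the one behind Pringsheim's theorem on power series with nonnegative coefficients.

If the claim fails, take a sequence of such generators with $n\to\infty$. Along a subsequence, the empirical distributions of their nonzero eigenvalues converge weakly to a probability measure $\mu$ on $K'$. For real $s$ and integers $k\geq0$, let
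\be
G_k(s)=\int\frac{d\mu(z)}{(s-z)^{k+1}}.
\ee
For $s>0$ the matrix $(s-W)^{-1}=\int_0^\infty e^{-st}e^{tW}dt$ has nonnegative entries. Hence
\[
G_k(s)=\lim\frac1n\,\trace(s-W)^{-k-1}\geq0,\qquad s>0.
\]
For every real $s$ and $0\leq u<\eps_0$, the binomial series gives
\be
G_k(s-u)=\sum_{l\geq0}\binom{k+l}{l}u^l\,G_{k+l}(s).
\ee
Nonnegativity of all the $G_k$ therefore propagates to the whole real line, in steps of length $\eps_0/2$. But $sG_0(s)\to1$ as $s\to-\infty$, so $G_0$ takes negative values. This contradiction proves the claim.

Since $r(W)\leq-\trace W\leq(n-1)\max_{z\in K'}|z|$, the escape rates of these generators have a common bound $\bar r$. By Eq.~(\ref{eq:speed}), they all satisfy $H(1/\bar r)/H(0)\geq e^{-4}$ in the linear regime. Let $\eps<\min\{\eps_0,e^{-4}-e^{-5}\}$. The conclusion of Theorem~\ref{thm:curve} then fails for $h(t)=e^{-5\bar rt}$ and $T=1/\bar r$. The conclusion of Theorem~\ref{thm:imitate} fails for the two-state generator with both rates equal to $5\bar r/4$, whose normalized relative entropy in the linear regime is this same curve. This completes the proof of Theorem~\ref{thm:complex}.

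\section{\label{rational}Approximation with real zeros and poles}

We prove Lemma~\ref{lem:rational}. Put $u=z+c$ and $d=\deg\chi$. All approximations below are uniform on $|u|=\rho$. Since the zeros of $\chi$ lie strictly inside this circle,
\be
\chi=u^d\exp\Big(\sum_{k\geq1}b_ku^{-k}\Big),
\ee
where the $b_k$ are real and the series converges uniformly. Each $u^{-k}$ is a limit of functions $\prod_{j=1}^k(u-s_j)^{-1}$, with distinct real $s_j$ tending to zero. By partial fractions, such a function is a real linear combination of the $(u-s_j)^{-1}$. The exponent is therefore approximated by finite sums $\sum_ja_j/(u-s_j)$, with $a_j$ real and $s_j\in(-\delta,\delta)$. For any fixed sum of this form, $u^d\exp[\sum_ja_j/(u-s_j)]$ is the limit as $N\to\infty$ of
\be
\frac FD=\frac{u^d\prod_j(u-s_j+a_j/N)^N}{\prod_j(u-s_j)^N}.
\ee
The numerator and the denominator are monic, and their degrees differ by $d$. For large $N$ all their zeros lie in $-\delta<u<\delta$, as required.

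\end{document}
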